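\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nei}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\T}{^\intercal}
\newcommand{\ind}{\mathbf{1}}

\title{Lipschitz random features converge as fast as linear ones,\\
with sharp widths for sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparsely connected random networks, a model of the mushroom body and cerebellum,
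compute additive kernels at infinite width.
We ask how many neurons are needed to approximate such a kernel uniformly.
For every Lipschitz nonlinearity, bounded or not, and every weight distribution with finite
second moments, we bound the error on a ball by a universal constant times the symmetrized
error of the sample covariance matrix of the weights.
Rectified linear neurons attain this bound for every symmetric weight distribution.
For networks with $l$ inputs and $d$ Gaussian weights per neuron, it follows that a width of order
$\epsilon^{-2}\,l\,(1+\log(l/\delta)/d)$ gives error $\epsilon$ with probability $1-\delta$,
and we prove a matching lower bound in all four parameters.
An in-degree of order $\log l$ therefore minimizes the numbers of neurons and of synapses at
the same time, up to constants.
The main tool is a contraction inequality for products of Lipschitz functions
that loses no logarithmic factor.
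\end{abstract}

\section{Introduction}

A wide layer of neurons with fixed random weights behaves like a kernel machine \cite{rahimi}.
Harris \cite{harris} used this correspondence to study brain areas in which each neuron
receives only a few inputs.
He showed that in-degree $d$ produces an additive kernel of order $d$, and he bounded the width
at which a network of bounded Lipschitz neurons approximates its kernel uniformly.
The bound grows with the largest response of any neuron to any input.
For rectified linear neurons this response is far above the typical one,
and with Gaussian weights it is infinite.

Several sharper results are available.
For Fourier features, the bound of Rahimi and Recht was refined in \cite{sutherland}
and brought to the optimal rate in \cite{sriperumbudur}.
Contraction inequalities \cite{lt,maurer} handle general Lipschitz features,
including products of rectifiers \cite[Appendix H.3]{bach}, but they too pay for the largest response.
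Chaining bounds for product processes \cite{klartag,mendelson} allow unbounded features,
and for dense Gaussian weights they give a width linear in the input dimension $l$.
They depend on higher moments of the weights, which are large under sparsity:
a single weight in the sparse Gaussian model has kurtosis $3l/d$.

The closest result we know without such a moment condition comes from active learning.
The nonlinear subspace embedding of Gajjar et al.\ \cite{gajjar} gives, after polarization,
uniform kernel approximation from $O(\epsilon^{-2}l\log^3 l\,\log(1/\delta))$ features
sampled by leverage scores.
In related sampling problems, the convexity of the Euclidean ball has been used to reduce
the number of logarithms \cite{guedon,lee}.
A bound that uses only the norms and covariance of the weights must keep one logarithm,
as Rudelson's theorem does for linear features \cite{rudelson}.
It cannot tell which sparse networks perform as well as dense ones.

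Here we reduce the nonlinear problem to the linear one, separately for each weight distribution
and at the cost of a universal constant.
This removes the boundedness assumption from the theorem of \cite{harris},
and it turns any estimate of the expected error of a sample covariance matrix into a
kernel approximation theorem.
Applied to sparse networks, it gives the exact order of the width as a function of
dimension, in-degree, accuracy, and confidence.

\section{Background: Uniform approximation of kernels}

We use the model of \cite{harris}.
A network with $l$ inputs and $m$ hidden neurons computes the features
\[
\phi_i(x)=h(w_i\T x+b_i),\qquad i\in[m],
\]
where the pairs $(w_i,b_i)$ are independent samples from a distribution $\mu$ on $\R^{l+1}$
and $h$ is $L$-Lipschitz.
The weight matrix is $W=(w_1,\dots,w_m)\in\R^{l\times m}$.
Inputs lie in a set $\X$ contained in the Euclidean ball of radius $\Delta$ about the origin.
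The kernel and the uniform error are
\begin{equation}\label{eq:error}
k(x,x')=\E\,\phi_1(x)\phi_1(x'),\qquad
\Err=\sup_{x,x'\in\X}\Big|\frac1m\sum_{i=1}^m\phi_i(x)\phi_i(x')-k(x,x')\Big|.
\end{equation}
If $|\phi_i(x)|\le\kappa$ almost surely, Theorem 1 of \cite{harris} gives $\Err\le\epsilon$
with any fixed probability at a width of order\footnote{The statement in \cite{harris} has
$\kappa^2$ in place of $\kappa^4$. The Hoeffding step of its proof has $\kappa^4$,
which is also the power required by rescaling $h$.}
\begin{equation}\label{eq:old}
\frac{l\kappa^4}{\epsilon^2}\,\log\frac{\kappa L\Delta\sqrt{\E\|w\|^2}}{\epsilon}.
\end{equation}

In the {\em sparse model}, neuron $i$ draws a degree $d_i$ from a distribution $D$,
and then a uniformly random neighborhood $\Nei_i\subseteq[l]$ of that size.
Its weights vanish outside $\Nei_i$.
On $\Nei_i$ they are independent, and either $N(0,1/d_i)$ ({\em Gaussian weights})
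or uniform on $\{\pm d_i^{-1/2}\}$ ({\em sign weights}).
Then $\E\,ww\T=I/l$, and the natural radius is $\Delta=\sqrt l$.
This ball contains the cube $[-1,1]^l$, and $w\T x$ has unit variance on its boundary.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.
The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

\section{Kernel error is controlled by covariance error}

We describe the result first for general weights and then for the sparse model.
Attach to each neuron the vector $v_i\in\R^{l+1}$ below, and form its second moment matrices:
\begin{equation}\label{eq:v}
v_i=\big(L\Delta\,w_i,\;h(b_i)\big),\qquad
\Sigma=\E\,v_1v_1\T,\qquad
\widehat\Sigma=\frac1m\sum_{i=1}^m v_iv_i\T .
\end{equation}

\begin{claim}\label{claim:general}
For every Lipschitz $h$, every $\mu$ with finite second moments, and every $m$,
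\[
\E\,\Err\le C\Big(\E\|\widehat\Sigma-\Sigma\|+\frac{\|\Sigma\|}{\sqrt m}\Big).
\]
The reverse inequality holds, with another universal constant, for rectified linear neurons
on the whole ball with zero bias and any symmetric weight distribution
(Theorem~\ref{thm:main} in Appendix~\ref{app:kernel}, which also gives a tail bound).
\end{claim}

\begin{claim}\label{claim:sparse}
In the sparse model with $l\ge2$ and all degrees at least $d$, let $L=1$, $\Delta=\sqrt l$,
and $|h(b_i)|\le1$. For $\epsilon,\delta\in(0,1)$ we have $\Err\le\epsilon$ with probability
at least $1-\delta$ once
\begin{equation}\label{eq:width}
m\ge C\,\frac{l}{\epsilon^2}\Big(1+\frac{\log(l/\delta)}{d}\Big).
\end{equation}
For rectified linear neurons on the whole ball with zero bias, regular degree $d$ and Gaussian
weights, this width is necessary up to a constant whenever $\epsilon,\delta\le c$
(Corollary~\ref{cor:sparse} and Proposition~\ref{prop:lower}).
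\end{claim}

\paragraph{A simple example}
Take rectified linear neurons with zero bias, regular degree $d$, and sign weights,
on the ball of radius $\sqrt l$.
The kernel is at most $1/2$, while the largest response is $\kappa=\sqrt l$.
All of the bounds in Table~\ref{tab:compare} apply to this network.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Method & Order of a sufficient width\\
\hline\hline
Net argument \cite{harris} & $\epsilon^{-2}\,l^3\log(l/\epsilon)$\\
Classical contraction \cite{lt,maurer} & $\epsilon^{-2}\,l^2$\\
Nonlinear subspace embedding \cite{gajjar} & $\epsilon^{-2}\,l\log^3 l$\\
Claim~\ref{claim:sparse} & $\epsilon^{-2}\,l\,(1+(\log l)/d)$
\end{tabular}
\caption{Widths that guarantee uniform error $\epsilon$, at fixed confidence,
for a sparse rectified network with sign weights.}
\label{tab:compare}
\end{table}

\section{Consequences for connectivity}

\subsection{Scalability: neurons and synapses}

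Fix a small failure probability, and consider regular rectified networks with Gaussian weights.
By Claim~\ref{claim:sparse}, the smallest network with error $\epsilon$ has
\[
m\asymp\frac{l}{\epsilon^2}\Big(1+\frac{\log l}{d}\Big)\ \text{ neurons}
\qquad\text{and}\qquad
md\asymp\frac{l}{\epsilon^2}\,(d+\log l)\ \text{ synapses}.
\]
Each network is compared here with its own limiting kernel.
Raising $d$ above $\log l$ costs synapses and saves at most a constant factor in neurons.
Lowering it below $\log l$ costs neurons and saves at most a constant factor in synapses.
Only $d\asymp\log l$ is optimal for both counts.
Litwin-Kumar et al.\ \cite{litwin} found a preference for small degrees by a different
criterion, the dimension of the representation at fixed wiring cost.

\subsection{Structured weights}

The upper bound in Claim~\ref{claim:general} requires independence between neurons only.
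The weights of a single neuron may be correlated, heavy tailed, or constrained in sign as in
Dale's law. Neighborhoods may be nonuniform, and the bias may depend on the weights.
For any such model, a bound on the expected error of one random matrix gives a guarantee
for the nonlinear network.

\section{Discussion}

We have shown that a Lipschitz nonlinearity costs at most a constant factor in uniform kernel
approximation on a ball, and we have used this to find the width required by sparse networks.

\paragraph{Contraction without boundedness}
The proof rests on the following inequality (Theorem~\ref{thm:contraction}).
If $f_i,g_i$ are 1-Lipschitz and vanish at zero, and $\xi_i$ are independent uniform signs, then
\begin{equation}\label{eq:contraction}
\E\sup_{\|x\|,\|x'\|\le1}\Big|\sum_i\xi_i\,f_i(a_i\T x)\,g_i(a_i\T x')\Big|
\le C\,\E\Big\|\sum_i\xi_i\,a_ia_i\T\Big\|.
\end{equation}
The obstacle to deriving it from classical contraction is that $t|t|$ is not a function of $t^2$,
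so the signs of the numbers $a_i\T x$ must be controlled separately.
This uses Euclidean geometry, and the analogous inequality fails for general convex sets
(Proposition~\ref{prop:convex}).

\paragraph{Limitations}
Our constants come from the theorem of Bednorz and Lata{\l}a \cite{bl} and are too large to
predict the degree of a real circuit.
The logarithmic part of the lower bound uses inputs concentrated on one coordinate,
so smaller input sets may need fewer neurons.
The comparison with linear features ignores saturation, and for strongly saturated neurons
the elementary Proposition~\ref{prop:bounded} is the better bound.
Finally, we study approximation of the kernel.
For generalization with sparse random features, see \cite{hashemi}.

\newpage
\appendix
\noindent{\Large\bf Appendices}

\medskip
\noindent{\bf Table of contents}
\begin{itemize}
\item Appendix~\ref{app:examples}: Extremal examples, a lower bound on width and the role of the ball
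\item Appendix~\ref{app:kernel}: Kernel approximation results, general and sparse
\item Appendix~\ref{app:contraction}: A contraction inequality for products
\end{itemize}
In all three, $\xi=(\xi_i)$ denotes independent uniform signs, independent of the network.

\section{Extremal examples}\label{app:examples}

\subsection{Sparse rectified networks}

Let $h(t)=t_+=\max(t,0)$, let $b=0$, and let $\X$ be the whole ball of radius $\Delta$.
Since $t=t_+-(-t)_+$, the linear kernel at $(x,x')$ is a signed sum of the rectified kernel at
the four pairs $(\pm x,\pm x')$. The same holds for the empirical kernels. Hence
\begin{equation}\label{eq:relu}
\Delta^2\Big\|\frac1mWW\T-\E\,ww\T\Big\|\le4\,\Err .
\end{equation}

\begin{proposition}[Necessary width]\label{prop:lower}
There is a universal $\delta_0>0$ with the following property.
In this setting take the sparse model with $l\ge2$, regular degree $d$, Gaussian weights,
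and $\Delta=\sqrt l$. If $0<\epsilon\le1/8$, $0<\delta\le\delta_0$, and
$\Pr[\Err\le\epsilon]\ge1-\delta$, then
$m\ge c\,\epsilon^{-2}\,l\,(1+\log(l/\delta)/d)$.
\end{proposition}

\begin{proof}
Put $\eta=4\epsilon\le1/2$.
By \eqref{eq:relu}, the event $G=\{\|(l/m)WW\T-I\|\le\eta\}$ has probability at least $1-\delta$.
On $G$ the matrix $W$ has rank $l$. Thus $m\ge l$, and $s:=md/l\ge1$.

We first note that there is a universal $c_0>0$ such that, for all $n\ge1$,
\begin{equation}\label{eq:chi}
\Pr[\chi_n^2>(1+\eta)n]\ge c_0e^{-\eta^2n},\qquad
\Pr[\chi_n^2<(1-\eta)n]\ge c_0e^{-\eta^2n}.
\end{equation}
To see this, let $P=N(0,I_n)$ and $Q=N(0,(1\pm\eta)I_n)$, and let $B\subset\R^n$ be the
corresponding event.
Then $Q(B)$ equals $\Pr[\chi_n^2>n]$ or $\Pr[\chi_n^2<n]$.
These numbers are positive and tend to $1/2$, so they are bounded below.
Cauchy--Schwarz gives
$Q(B)^2\le P(B)\int(dQ/dP)^2\,dP=P(B)(1-\eta^2)^{-n/2}\le P(B)e^{\eta^2n}$.

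{\em Diagonal entries.}
Given the neighborhoods, the variables $d\,(WW\T)_{jj}$ are independent with laws $\chi^2_{n_j}$,
where $n_j\ge0$ is the out-degree of input $j$.
On $G$ they all lie within $\eta s$ of $s$.
If $n_j\ge s$, use stochastic monotonicity and the first bound in \eqref{eq:chi} with
$n=\lceil s\rceil$. Otherwise use the second with $n=\lfloor s\rfloor$.
In both cases the variable leaves this range with probability at least $c_0e^{-2\eta^2s}$.
Therefore $1-\delta\le\exp(-lc_0e^{-2\eta^2s})$, and for $\delta_0$ small enough
\[
2\eta^2\,\frac{md}{l}\ge\log\frac{c_0l}{2\delta}\ge\frac12\log\frac l\delta .
\]
This gives the second term of the bound. For $d=1$ it gives the whole bound.

{\em Off-diagonal entries.}
Let $d\ge2$, and condition on the neighborhoods and the first row of $W$.
The vector $z=((WW\T)_{1j})_{j\ge2}$ is then centered Gaussian, with
$\tau:=\E\|z\|^2=\frac{d-1}{d}(WW\T)_{11}$ and $\E\|z\|^4\le3\tau^2$.
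By the Paley--Zygmund inequality, $\|z\|^2>\tau/2$ with probability at least $1/12$ if $\tau>0$.
On $G$ we have $\tau\ge m/(4l)$ and $\|z\|^2\le\eta^2m^2/l^2$.
If $m\le l/(8\eta^2)$, these force $\|z\|^2\le\tau/2$, and so $\Pr[G]\le11/12$.
Taking $\delta_0<1/12$, we conclude that $m>l/(8\eta^2)$.
\end{proof}

\subsection{Other convex sets}

\begin{proposition}\label{prop:convex}
For every integer $J\ge1$ there is a symmetric compact convex set $K$ in some $\R^m$ with
\[
\E\sup_{x,x'\in K}\Big|\sum_i\xi_ix_ix_i'\Big|\le2
\qquad\text{and}\qquad
\E\sup_{x\in K}\sum_i\xi_ix_i|x_i|\ge J.
\]
\end{proposition}

\begin{proof}
Build a rooted tree of depth $J$.
Each node at depth $j-1$ owns a separate block of $n_j$ coordinates, and has one child for each
sign pattern on that block.
A leaf defines a vector which equals $\pm n_j^{-1/2}$ on the block of its ancestor at depth $j-1$,
with the signs prescribed by its path, and which vanishes outside these $J$ blocks.
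Let $K$ be the symmetric convex hull of the leaf vectors.
Following the signs $\xi$ down the tree gives a leaf with $\sum_i\xi_ix_i|x_i|=J$.

By bilinearity, the first supremum is attained at two leaves.
The block at which their paths separate, if any, contributes at most 1,
and later blocks contribute nothing.
Each earlier block contributes the average of $\xi$ over that block.
The number of nodes at depth $j-1$ depends only on $n_1,\dots,n_{j-1}$.
We may therefore choose $n_j$ so large that the largest absolute average over their blocks has
expectation at most $2^{-j}$.
\end{proof}

\section{Kernel approximation results}\label{app:kernel}

The following notation lets us treat expectations and tails together.

\begin{definition}
For a random variable $Z\ge0$ and an integer $N\ge1$, let
$[Z]_N=\E\max_{n\le N}Z^{(n)}$, where the $Z^{(n)}$ are independent copies of $Z$.
\end{definition}

This quantity is subadditive in $Z$, and $[Z]_1=\E Z$.
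If $q=\Pr[Z>2[Z]_N]$, Markov's inequality for the maximum gives $(1-q)^N\ge1/2$. Hence
\begin{equation}\label{eq:tail}
\Pr\big[Z>2[Z]_N\big]\le1/N.
\end{equation}
We also use the symmetrization inequalities \cite[Section 6.1]{lt}.
For independent integrable random vectors $Z_i$ in a separable normed space,
\begin{equation}\label{eq:sym}
\E\Big\|\sum_i(Z_i-\E Z_i)\Big\|\le2\,\E\Big\|\sum_i\xi_iZ_i\Big\|,\qquad
\E\Big\|\sum_i\xi_i(Z_i-\E Z_i)\Big\|\le2\,\E\Big\|\sum_i(Z_i-\E Z_i)\Big\|.
\end{equation}
Applying them to $N$ copies with the maximum norm shows that they also hold with $[\,\cdot\,]_N$
in place of the outer expectations.

We now state the main theorem. Its proof follows the corollaries.

\begin{theorem}[Lipschitz features are dominated by linear features]\label{thm:main}
Let $h$ be $L$-Lipschitz with $L>0$, let $\mu$ have finite second moments, and let
$\X\subseteq\{x\in\R^l:\|x\|\le\Delta\}$.
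With $\Err$, $v_i$, $\Sigma$ and $\widehat\Sigma$ as in \eqref{eq:error} and \eqref{eq:v}, set
\[
R=\Big\|\frac1m\sum_{i=1}^m\xi_i\,v_iv_i\T\Big\|.
\]
\begin{enumerate}
\item[(a)] For all $m,N\ge1$ we have $[\Err]_N\le C[R]_N$, and $\Err\le C[R]_N$ with probability
at least $1-1/N$. Moreover,
$\E\,\Err\le C\big(\E\|\widehat\Sigma-\Sigma\|+\|\Sigma\|/\sqrt m\big)$.
\item[(b)] Suppose that $h(t)=t_+$, $L=1$, $b=0$, that $w$ and $-w$ have the same law, and that
$\X$ is the whole ball. Then
$\E\,\Err\ge\frac17\big(\E\|\widehat\Sigma-\Sigma\|+\|\Sigma\|/\sqrt m\big)$.
\end{enumerate}
Part (a) remains true if each neuron has its own $L$-Lipschitz nonlinearity, sampled together
with its weights.
\end{theorem}

\paragraph{Sample complexity}
To evaluate $[R]_N$ we use two published bounds.
The first is the matrix Bernstein inequality \cite[Theorem 6.1.1]{tropp}.
For independent centered symmetric $p\times p$ matrices with $\|Y_i\|\le K$,
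\begin{equation}\label{eq:bernstein}
\E\Big\|\sum_iY_i\Big\|\le\Big(2\Big\|\sum_i\E Y_i^2\Big\|\log(2p)\Big)^{1/2}+\frac K3\log(2p).
\end{equation}
The second is due to Cai, Han and Zhang \cite[Theorem 2.1 and Corollary 3.3]{chz},
who build on \cite{bvh}.
Let $Z$ have $p\ge2$ rows and entries $\sigma_{ji}g_{ji}$, where the $g_{ji}$ are independent
standard Gaussians or independent uniform signs.
Put $\sigma_{\rm col}^2=\max_i\sum_j\sigma_{ji}^2$, $\sigma_{\rm row}^2=\max_j\sum_i\sigma_{ji}^2$,
and $\sigma_*=\max_{j,i}|\sigma_{ji}|$. Then
\begin{equation}\label{eq:chz}
\E\|ZZ\T-\E ZZ\T\|\le C\big(\sigma_{\rm col}\sigma_{\rm row}+\sigma_{\rm col}^2
+\sigma_{\rm row}\sigma_*\sqrt{\log p}+\sigma_*^2\log p\big).
\end{equation}

\begin{corollary}[Weights of bounded norm]\label{cor:norm}
In Theorem~\ref{thm:main}(a), suppose that $\|v_i\|\le B$ almost surely.
For $\delta\in(0,1)$, with probability at least $1-\delta$,
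\[
\Err\le C\bigg(\sqrt{\frac{B^2\|\Sigma\|\log(2l/\delta)}{m}}+\frac{B^2\log(2l/\delta)}{m}\bigg).
\]
\end{corollary}

\begin{proof}
Take $N=\lceil1/\delta\rceil$.
The maximum of $N$ copies of $R$ is the norm of a block diagonal matrix of size $(l+1)N$.
Its $mN$ summands have norm at most $B^2/m$, and the sum of their expected squares has norm at
most $B^2\|\Sigma\|/m$. Apply \eqref{eq:bernstein}.
\end{proof}

Leverage score sampling produces isotropic vectors of norm $\sqrt l$.
The reweighting replaces a 1-Lipschitz $h$ with $h(0)=0$ by $h(\alpha_it)/\alpha_i$,
which has the same two properties.
Corollary~\ref{cor:norm} thus lowers the sample size in the fixed-nonlinearity embedding of
\cite{gajjar} to $O(\epsilon^{-2}l\log(l/\delta))$.
For sparse networks we can do better.

\begin{corollary}[Sparse features]\label{cor:sparse}
Take the sparse model with Gaussian or sign weights, $l\ge2$, and $D$ supported on
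$\{d,\dots,l\}$ for some $d\ge1$.
Let $L=1$, $\Delta=\sqrt l$, and $|h(b_i)|\le1$ almost surely.
For $\delta\in(0,1)$ set $\gamma=1+\log(l/\delta)/d$.
With probability at least $1-\delta$,
\[
\Err\le C\Big(\sqrt{\frac{l\gamma}{m}}+\frac{l\gamma}{m}\Big).
\]
\end{corollary}

\begin{proof}
Let $N=\lceil1/\delta\rceil$ and $\beta=\sqrt{l\gamma/m}+l\gamma/m$.
Note that $\log(2N)\le\log(lN)\le2d\gamma\le2l\gamma$.
By Theorem~\ref{thm:main} we need $[R]_N\le C\beta$. Splitting the matrix into blocks gives
\begin{equation}\label{eq:blocks}
R\le\frac lm\Big\|\sum_i\xi_iw_iw_i\T\Big\|
+\frac{\sqrt l}{m}\Big\|\sum_i\xi_ih(b_i)w_i\Big\|
+\frac1m\Big|\sum_i\xi_ih(b_i)^2\Big|=:R_1+R_2+R_3.
\end{equation}

Let $S_j=\sum_i\ind\{j\in\Nei_i\}/d_i$.
Its summands lie in $[0,1/d]$, with mean $1/l$ and variance at most $1/(ld)$.
Applying \eqref{eq:bernstein} to diagonal matrices of size $lN$ gives
\begin{equation}\label{eq:degrees}
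\big[\max_j|S_j-m/l|\big]_N\le C\big(\sqrt{m\gamma/l}+\gamma\big).
\end{equation}
So the largest value $S$ of $S_j$ in $N$ independent networks satisfies $\E S\le C(m/l+\gamma)$.

Condition on all neighborhoods, and arrange the $N$ weight matrices block diagonally.
Then \eqref{eq:chz} applies with $p=lN$, $\sigma_{\rm col}=1$, $\sigma_{\rm row}^2=S$ and
$\sigma_*^2\le1/d$. Its right side is at most $C(\sqrt{S\gamma}+\gamma)$.
The conditional mean of $WW\T$ is $\mathrm{diag}(S_j)$, so with \eqref{eq:degrees} we obtain
\[
\big[\,\|(l/m)WW\T-I\|\,\big]_N\le C\,\frac lm\big(\sqrt{m\gamma/l}+\gamma\big)=C\beta.
\]
The maximal inequality for subgaussian variables bounds both $[\,|m^{-1}\sum_i\xi_i|\,]_N$ and
$[R_3]_N$ by $\sqrt{2\log(2N)/m}\le2\beta$.
The second inequality in \eqref{eq:sym} now gives $[R_1]_N\le C\beta$.

For $R_2$, condition first on the networks.
The expectation over $\xi$ is convex in the coefficients $h(b_i)\in[-1,1]$ and does not depend
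on their signs, so replacing them all by 1 can only increase it.
By Jensen's inequality we may then replace sign weights by Gaussian weights, at the cost of a
factor $\sqrt{\pi/2}$.
Given the neighborhoods, $\sum_i\xi_iw_i$ is Gaussian with covariance $\mathrm{diag}(S_j)$,
whose trace is $m$. Gaussian concentration yields
\[
[R_2]_N\le C\,\frac{\sqrt l}{m}\Big(\sqrt m+\sqrt{2\,\E S\,\log N}\Big)\le C\beta.\qedhere
\]
\end{proof}

\paragraph{Saturating neurons}
When $\kappa$ is small and $\Delta$ is large, \eqref{eq:old} has the advantage of depending on
$\Delta$ only logarithmically.
For completeness we record a bound that keeps this advantage and drops the factor
$\log(1/\epsilon)$.
It uses only standard tools, and for Fourier features a bound of this type is in
\cite{sriperumbudur}.
Recall the classical contraction inequality (\cite[Theorem 4.12]{lt}, \cite[Theorem 2.2]{bl}):
$\E\sup_{t\in T}\sum_i\xi_if_i(t_i)\le\E\sup_{t\in T}\sum_i\xi_it_i$
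for bounded $T\subset\R^m$ and 1-Lipschitz $f_i$.

\begin{proposition}\label{prop:bounded}
In the setting of Theorem~\ref{thm:main}, suppose that $|\phi_i|\le\kappa$ on $\X$ almost surely,
and let $\rho^2=L^2\Delta^2\,\E\|w\|^2/\kappa^2$. With probability at least $1-\delta$,
\[
\Err\le C\kappa^2\sqrt{\frac{l\log(1+\rho^2/l)+\log(2/\delta)}{m}}.
\]
\end{proposition}

\begin{proof}
Split $\X$ into $n$ pieces, each contained in a ball of radius $r$.
On one piece, contraction gives $\E\sup_x\sum_i\xi_i\phi_i(x)\le Lr\sqrt{m\,\E\|w\|^2}$.
We have $st=\frac14(s+t)^2-\frac14(s-t)^2$, and $t^2/4$ is $\kappa$-Lipschitz on
$[-2\kappa,2\kappa]$.
By symmetrization and contraction, each of the two one-sided kernel errors on a pair of pieces
therefore has mean at most $8\kappa Lr\sqrt{\E\|w\|^2/m}$.
The bounded differences inequality and a union bound give, with probability at least $1-\delta$,
\[
\Err\le\frac{\kappa^2}{\sqrt m}\Big(\frac{8\rho r}{\Delta}+\sqrt{2\log(2n^2/\delta)}\Big).
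\]
If $\rho^2\le l$, take $r=\Delta$ and $n=1$.
Otherwise take $r=\Delta\sqrt l/\rho$ and $n\le(3\rho/\sqrt l)^l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Take $N$ independent networks, indexed by $n$. By \eqref{eq:sym},
\[
[\Err]_N\le\frac2m\,\E\max_n\sup_{x,x'\in\X}\Big|\sum_i\xi_{ni}\,\phi_{ni}(x)\phi_{ni}(x')\Big|.
\]
Condition on the networks.
The function $f_{ni}(t)=h(t/L+b_{ni})-h(b_{ni})$ is 1-Lipschitz and vanishes at zero,
whether or not $h$ depends on the neuron.
With $z=(x/\Delta,0)$ and $e=(0,1)$, both in the unit ball of $\R^{l+1}$,
\[
\phi_{ni}(x)=f_{ni}(v_{ni}\T z)+v_{ni}\T e .
\]
Expanding $\phi_{ni}(x)\phi_{ni}(x')$ gives four terms of the form in \eqref{eq:contraction},
where each of the two functions is $f_{ni}$ or the identity.

Let $a_{ni}\in\R^{(l+1)N}$ equal $v_{ni}$ in block $n$ and zero in the other blocks.
If both arguments are supported in block $n$, the terms from all other networks vanish.
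So for each of the four terms, the maximum over $n$ and $x,x'$ is at most the supremum over the
unit ball of $\R^{(l+1)N}$ of the absolute sum over all pairs $(n,i)$.
Theorem~\ref{thm:contraction} below gives
\[
[\Err]_N\le\frac Cm\,\E\Big\|\sum_{n,i}\xi_{ni}\,a_{ni}a_{ni}\T\Big\|=C[R]_N,
\]
since this matrix is block diagonal. The tail bound follows from \eqref{eq:tail}.
Finally, \eqref{eq:sym} and $\E|\sum_i\xi_i|\le\sqrt m$ give
$\E R\le2\,\E\|\widehat\Sigma-\Sigma\|+\|\Sigma\|/\sqrt m$.

(b) Inequality \eqref{eq:relu} says that $\|\widehat\Sigma-\Sigma\|\le4\Err$.
Choose $x\in\X$ with $\E(w\T x)^2=\|\Sigma\|$.
By symmetry $k(x,x)=k(-x,-x)$, and therefore
\[
2\Err\ge\Big|\frac1m\sum_i(w_i\T x)\,|w_i\T x|\Big|.
\]
The right side has the law of $|m^{-1}\sum_i\xi_i(w_i\T x)^2|$.
By the inequalities of Jensen and Khintchine, its mean is at least $\|\Sigma\|/\sqrt{2m}$.
Since $4+2\sqrt2<7$, the claim follows.
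\end{proof}

\section{A contraction inequality for products}\label{app:contraction}

\begin{theorem}[Contraction for products]\label{thm:contraction}
Let $a_1,\dots,a_m\in\R^l$, and let $f_i,g_i:\R\to\R$ be 1-Lipschitz with $f_i(0)=g_i(0)=0$. Then
\[
\E\sup_{\|x\|,\|x'\|\le1}\Big|\sum_{i=1}^m\xi_i\,f_i(a_i\T x)\,g_i(a_i\T x')\Big|
\le C\,\E\Big\|\sum_{i=1}^m\xi_i\,a_ia_i\T\Big\|.
\]
\end{theorem}

The proof starts from a pointwise estimate.
Let $F(p)=f_i(p_1)g_i(p_2)$ for $p\in\R^2$. Then
\[
|F(p)-F(q)|\le\|p-q\|\,(\|p\|+\|q\|)\le\|p-q\|\,\|p+q\|+\|p-q\|^2.
\]
The Frobenius norm satisfies
$2\|pp\T-qq\T\|_F^2=\|p-q\|^2\|p+q\|^2+\langle p-q,p+q\rangle^2$. Hence
\begin{equation}\label{eq:pointwise}
|F(p)-F(q)|\le2\big(|p_1^2-q_1^2|+|p_1p_2-q_1q_2|+|p_2^2-q_2^2|\big)+(p_1-q_1)^2+(p_2-q_2)^2.
\end{equation}
We regard the maximizing pair $(x,x')$ as a random variable and approximate it at each dyadic
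scale by variables of small entropy.
Lemma~\ref{lem:chain} converts such approximations into a bound on the supremum.
Lemma~\ref{lem:products} handles the first three terms of \eqref{eq:pointwise}.
The last two terms are the main difficulty, and they are treated in
Lemmas~\ref{lem:cover}--\ref{lem:martingale}.

Several ideas are borrowed.
Chaining with truncated distances is due to Talagrand \cite{talagrand}.
Lemma~\ref{lem:chain} is a version of it with Shannon entropy, in the spirit of \cite{asadi}.
The use of uniform convexity to sum over scales without a logarithm goes back to Talagrand's
ellipsoid theorem \cite{talagrand,vanhandel}.
We implement it by an energy increment argument of the kind used for regularity lemmas \cite{tao}.

\subsection{Notation}

If the right side in Theorem~\ref{thm:contraction} is zero, then all $a_i$ vanish.
Otherwise we rescale the $a_i$ and the functions so that $\E\|\sum_i\xi_ia_ia_i\T\|=1$.
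Let $A$ be the matrix with rows $a_i\T$.
Products and squares of vectors in $\R^m$ are taken coordinatewise. The symmetric set
\[
T=\{(Ax)(Ax'):\|x\|,\|x'\|\le1\}
\]
satisfies $\E\sup_{t\in T}|\langle\xi,t\rangle|=1$.
The inequalities of Jensen and Khintchine give
\begin{equation}\label{eq:Tnorms}
\|t\|_\infty\le1,\qquad\|t\|^2\le2\qquad(t\in T).
\end{equation}

The theorem of Bednorz and Lata{\l}a \cite[Theorem 1.1]{bl} states that a set with
$\E\sup_T\langle\xi,t\rangle\le1$ is contained in $T_1+T_2$, where $T_1$ is bounded by $C$ in
$\ell^1$ and the expected supremum of the canonical Gaussian process on $T_2$ is at most $C$.
Applying Talagrand's majorizing measure theorem \cite{talagrand} to $T_2$ gives the following form.
There are sets $S_n\subset\R^m$ with $|S_n|\le2^{2^n}$, maps $\pi_n:T\to S_n$ for $n\ge0$,
and a decomposition $t=t'+t''$ of each $t\in T$, such that
\begin{equation}\label{eq:bl}
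\|t'\|_1\le C,\qquad\sum_{n\ge0}2^{n/2}r_n(t)\le C,\qquad
\text{where }r_n(t)=\|t''-\pi_n(t)\|.
\end{equation}

All random variables below are functions of $\xi$, on the finite probability space $\{\pm1\}^m$.
We write $H$ for Shannon entropy in natural units.
The entropy of a $\sigma$-algebra is that of its partition into atoms.
If $J\ge0$ is a random integer and $U$ takes values in a finite set $E_J$, Gibbs' inequality gives
\begin{equation}\label{eq:gibbs}
H(U)\le\E\big[(J+1)\log2+\log|E_J|\big].
\end{equation}

In this appendix $k\ge0$ indexes scales. Set
\[
\lambda_k=2^{-k},\qquad\psi_k(t)=\min(t^2/\lambda_k,\ \lambda_k)\qquad(t\in\R).
\]
The function $\psi_k$ is nondecreasing in $|t|$, and
\begin{equation}\label{eq:psi}
\psi_k(t_1+\dots+t_n)\le n\sum_{j=1}^n\psi_k(t_j),\qquad
\psi_k\le2\psi_{k+1},\qquad
\sum_{k\ge0}\psi_k(t)\le4|t|.
\end{equation}
The first inequality holds because $\sqrt{\psi_k}$ is subadditive.
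For the last, sum separately over $\lambda_k\le|t|$ and $\lambda_k>|t|$.
For $\lambda>0$ we also use
\[
\Phi_\lambda(t)=\frac{t^4}{t^2+\lambda},\qquad
\tfrac12\min(t^4/\lambda,\,t^2)\le\Phi_\lambda(t)\le\min(t^4/\lambda,\,t^2).
\]
It is even, and it is convex because
$\Phi_\lambda''(t)=2+\lambda^2(6t^2-2\lambda)/(t^2+\lambda)^3\ge0$.
Since $\Phi_\lambda(2t)\le16\Phi_\lambda(t)$, convexity gives
\begin{equation}\label{eq:Phi}
\Phi_\lambda(s+t)\le8\Phi_\lambda(s)+8\Phi_\lambda(t).
\end{equation}
Applied to a vector, $\psi_k$ and $\Phi_\lambda$ denote the sum over its coordinates.

\subsection{Chaining with entropy}

\begin{lemma}\label{lem:chain}
Let $V$ and $U_0,U_1,\dots$ be random vectors in $\R^m$ with $\|V\|_\infty\le1$ and $U_0=0$. Then
\[
\E\langle\xi,V\rangle\le C\sum_{k\ge0}\big(\lambda_kH(U_k)+\E\,\psi_k(V-U_k)\big).
\]
\end{lemma}

\begin{proof}
If a random vector $Z$ takes the value $z$ with probability $q>0$, then for $\lambda>0$
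\[
\exp\E\big[\langle\xi,z\rangle/\lambda\,\big|\,Z=z\big]
\le q^{-1}\,\E e^{\langle\xi,z\rangle/\lambda}\le q^{-1}e^{\|z\|^2/(2\lambda^2)}.
\]
Taking logarithms and averaging over $z$ gives
\begin{equation}\label{eq:info}
\E\langle\xi,Z\rangle\le\lambda H(Z)+\E\|Z\|^2/(2\lambda).
\end{equation}
Let $Z_k$ be $U_{k+1}-U_k$ with each coordinate clipped to $[-2\lambda_k,2\lambda_k]$.
Then $H(Z_k)\le H(U_k)+H(U_{k+1})$, and by \eqref{eq:psi}
\[
\|Z_k\|^2/\lambda_k\le4\psi_k(U_{k+1}-U_k)\le8\psi_k(V-U_k)+16\psi_{k+1}(V-U_{k+1}).
\]
So \eqref{eq:info} with $\lambda=\lambda_k$ bounds $\E\langle\xi,\sum_kZ_k\rangle$ as required.

It remains to bound $\|V-\sum_kZ_k\|_1$.
Fix a coordinate $i$, and let $\nu\ge1$ be the first $k$ with $|V_i-U_{k,i}|>\lambda_k$.
No clipping occurs in this coordinate for $k\le\nu-2$.
If there is no such $\nu$, then $\sum_kZ_{k,i}=V_i$. Otherwise
\[
\Big|V_i-\sum_kZ_{k,i}\Big|\le|V_i-U_{\nu-1,i}|+\sum_{k\ge\nu-1}2\lambda_k
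\le10\lambda_\nu=10\,\psi_\nu(V_i-U_{\nu,i}).
\]
Thus $\|V-\sum_kZ_k\|_1\le10\sum_k\psi_k(V-U_k)$.
\end{proof}

\begin{lemma}\label{lem:products}
If $V$ takes values in $T$, there are random vectors $U_k$ with
\[
\sum_{k\ge0}\big(\lambda_kH(U_k)+\E\,\psi_k(V-U_k)\big)\le C.
\]
\end{lemma}

\begin{proof}
Write $V=V'+V''$ as in \eqref{eq:bl}.
Let $n_k$ be the least $n\ge0$ with $r_n(V)\le2^{n/2}\lambda_k$, and put $U_k=\pi_{n_k}(V)$.
By \eqref{eq:gibbs} and \eqref{eq:psi},
\[
H(U_k)\le C\,\E\,2^{n_k},\qquad\psi_k(V-U_k)\le2\psi_k(V')+2\cdot2^{n_k}\lambda_k .
\]
We have $\sum_k\psi_k(V')\le4\|V'\|_1\le C$.
If $n_k=n\ge1$, then $\lambda_k<2^{-(n-1)/2}r_{n-1}(V)$.
Summing a geometric series for each $n$ gives
\[
\sum_k2^{n_k}\lambda_k\le2+4\sum_{n\ge1}2^{(n-1)/2}r_{n-1}(V)\le C.\qedhere
\]
\end{proof}

\subsection{Approximation at one scale}

\begin{lemma}\label{lem:cover}
If $r^2\ge\lambda>0$, the ball of radius $r$ about the origin in $\R^l$ has a partition into at most
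$\exp(Cr^2/\lambda)$ pieces such that $\Phi_\lambda(A(x-y))\le Cr^2$ whenever $x$ and $y$ lie in
the same piece.
\end{lemma}

\begin{proof}
Since $\Phi_\lambda(rt)=r^2\Phi_{\lambda/r^2}(t)$, we may assume $r=1$ and $\lambda\le1$.
For $t\in\R^m$ let $\Gamma(t)=\sum_i\min(t_i^2/\lambda,|t_i|)$.
This function is nondecreasing in each $|t_i|$, and it satisfies
$\Gamma(s+t)\le4\Gamma(s)+4\Gamma(t)$ and $\Phi_\lambda(t)\le\Gamma(t^2)$.
Choose $n$ with $1/\lambda\le2^n<2/\lambda$.
If $s,t\in T$ and $\pi_n(s)=\pi_n(t)$, then by \eqref{eq:bl}
\begin{equation}\label{eq:label}
\Gamma(s-t)\le4\|s'-t'\|_1+4\big(r_n(s)+r_n(t)\big)^2/\lambda\le C.
\end{equation}

Partition the ball according to the value of $\pi_n((Ax)^2)$.
Pick a point $z$ in each piece, and subdivide that piece according to the value of
$\pi_n((Ax)(Az))$.
This gives at most $|S_n|^2\le e^{C/\lambda}$ pieces.

For real numbers $\alpha,\beta,\zeta$ we have
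\begin{equation}\label{eq:three}
(\alpha-\beta)^2\le4\big(|\alpha^2-\zeta^2|+|\beta^2-\zeta^2|+|\alpha\zeta-\beta\zeta|\big).
\end{equation}
If $|\zeta|\ge|\alpha-\beta|/4$, the last term suffices.
Otherwise use $(\alpha-\beta)^2\le2|\alpha^2-\zeta^2|+2|\beta^2-\zeta^2|+4\zeta^2$ and
$4\zeta^2\le(\alpha-\beta)^2/4$.
For $x,y$ in the same final piece, apply \eqref{eq:three} to the coordinates of $Ax$, $Ay$, $Az$.
Each of the three differences on the right satisfies \eqref{eq:label}.
Hence $\Gamma((Ax-Ay)^2)\le C$.
\end{proof}

We will iterate the next lemma, so it matters that both of its bounds tend to zero with $u$.

\begin{lemma}\label{lem:quantize}
There is a universal $C_0$ with the following property.
Let $Y$ be a random vector in $\R^l$, let $\lambda>0$, and put $u=\E\|Y\|^2/\lambda$.
Then some function $Q$ of $Y$, with values in $\R^l$, satisfies
\[
H(Q)\le C_0u,\qquad\E\,\Phi_\lambda(A(Y-Q))\le C_0\lambda(u+\sqrt u).
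\]
\end{lemma}

\begin{proof}
We may assume $u>0$. Put $s=\max(1,u^{-1/2})$ and $B=\{\|Y\|^2>s\lambda\}$.
Outside $B$ set $Q=0$. There \eqref{eq:Tnorms} gives
$\Phi_\lambda(AY)\le\|(AY)^2\|^2/\lambda\le2\|Y\|^4/\lambda\le2s\|Y\|^2$.

On $B$, define $J\ge1$ by $2^{J-1}s\lambda<\|Y\|^2\le2^Js\lambda$.
Take the partition of Lemma~\ref{lem:cover} with $r^2=2^Js\lambda$, and let $Q$ be a fixed
representative of the piece containing $Y$.
Then $\Phi_\lambda(A(Y-Q))\le C\|Y\|^2$.
Altogether the expected distortion is at most $Cs\lambda u\le C\lambda(u+\sqrt u)$.

Applying \eqref{eq:gibbs} conditionally on $B$ gives
\[
H(Q)\le H(\ind_B)+\E\,\ind_B\big[(J+1)\log2+C\,2^Js\big]\le H(\ind_B)+Cu.
\]
If $u\ge1$, then $H(\ind_B)\le\log2\le u$.
If $u<1$, then $\Pr[B]\le u/s=u^{3/2}$ by Markov's inequality, and
$H(\ind_B)\le C\Pr[B]^{2/3}\le Cu$.
\end{proof}

\subsection{Approximation at all scales}

Lemma~\ref{lem:cover} alone would bound each term of the next sum by a constant.
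Orthogonality of martingale differences allows us to bound the whole sum.

\begin{lemma}\label{lem:martingale}
If $X$ takes values in the unit ball of $\R^l$, there are random vectors $X_k$ with
\[
\sum_{k\ge0}\Big(\lambda_kH(X_k)+\E\,\psi_k\big((AX-AX_k)^2\big)\Big)\le C.
\]
\end{lemma}

\begin{proof}
{\em Step 1: a filtration.}
Let $\theta=1/(256C_0)$.
For a $\sigma$-algebra $\F$ put $e(\F)=\E\|\E[X\mid\F]\|^2\in[0,1]$.
Let $\F_{-1}$ be trivial. For $k\ge0$, choose $\F_k$ to maximize
\[
e(\F)-\theta\lambda_kH(\F)
\]
among the finitely many $\sigma$-algebras $\F\supseteq\F_{k-1}$. Set $X_k=\E[X\mid\F_k]$.
Comparison with $\F_{k-1}$ gives
$\theta\lambda_k(H(\F_k)-H(\F_{k-1}))\le e(\F_k)-e(\F_{k-1})$. Hence
\[
\sum_k\lambda_kH(X_k)\le\sum_k\lambda_kH(\F_k)
=2\sum_k\lambda_k\big(H(\F_k)-H(\F_{k-1})\big)\le2/\theta .
\]
This is the entropy part of the lemma. Comparison with any $\G\supseteq\F_k$ gives
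\begin{equation}\label{eq:maximal}
\E\big\|\E[X\mid\G]-X_k\big\|^2=e(\G)-e(\F_k)\le\theta\lambda_k\big(H(\G)-H(\F_k)\big).
\end{equation}
In particular $\E\|X-X_k\|^2\le\theta\lambda_km\log2$, which tends to zero.
The filtration is eventually constant, so $X_k=X$ for all large $k$.

{\em Step 2: the increments.} We show that
\begin{equation}\label{eq:increments}
\sum_{k\ge0}\E\,\Phi_{\lambda_k}\big(A(X_{k+1}-X_k)\big)\le C.
\end{equation}
Fix $k$, and write $\lambda=\lambda_k$ and $\Phi=\Phi_\lambda$.
Starting from $\G_0=\F_{k+1}$, define for $n\ge0$
\[
Y_n=\E[X\mid\G_n]-X_k,\qquad u_n=\E\|Y_n\|^2/\lambda,\qquad\G_{n+1}=\F_k\vee\sigma(Q_n),
\]
where $Q_n$ is given by Lemma~\ref{lem:quantize} for $Y_n$.
Then $Y_0=X_{k+1}-X_k$ and $\F_k\subseteq\G_{n+1}\subseteq\G_n$, so that
$Y_{n+1}=\E[Y_n\mid\G_{n+1}]$. By \eqref{eq:maximal},
\[
u_{n+1}\le\theta\big(H(\G_{n+1})-H(\F_k)\big)\le\theta H(Q_n)\le u_n/256.
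\]
Since $Q_n$ is $\G_{n+1}$-measurable, $Y_n-Y_{n+1}=(Y_n-Q_n)-\E[Y_n-Q_n\mid\G_{n+1}]$.
By \eqref{eq:Phi} and Jensen's inequality,
\[
\E\,\Phi(A(Y_n-Y_{n+1}))\le16\,\E\,\Phi(A(Y_n-Q_n))\le16C_0\lambda(u_n+\sqrt{u_n}).
\]
Using \eqref{eq:Phi} once more, the numbers $P_n=\E\,\Phi(AY_n)$ satisfy
\[
P_n\le8P_{n+1}+128C_0\lambda\,16^{-n}(u_0+\sqrt{u_0}).
\]
Also $8^nP_n\le8^n\|A\|^2\lambda u_n\to0$. Iterating the recursion gives
\[
P_0\le256C_0\lambda(u_0+\sqrt{u_0})\le C\big(\E\|X_{k+1}-X_k\|^2+\lambda_k\big).
\]
By orthogonality $\sum_k\E\|X_{k+1}-X_k\|^2\le1$, and \eqref{eq:increments} follows.

{\em Step 3: the remainders.}
Fix $i$ and let $\eta_j=a_i\T(X_{j+1}-X_j)$.
Split it into two martingale differences $\eta_j=\eta_j'+\eta_j''$, obtained by subtracting from
$\eta_j\ind\{\eta_j^2\le\lambda_j\}$ and $\eta_j\ind\{\eta_j^2>\lambda_j\}$ their conditional
means given $\F_j$. The lower bound on $\Phi_\lambda$ gives
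\begin{equation}\label{eq:split}
\E(\eta_j')^4\le32\lambda_j\,\E\,\Phi_{\lambda_j}(\eta_j),\qquad
\E(\eta_j'')^2\le2\,\E\,\Phi_{\lambda_j}(\eta_j).
\end{equation}
Let $M_k'=\sum_{j\ge k}\eta_j'$ and $M_k''=\sum_{j\ge k}\eta_j''$.
These are finite sums, and $a_i\T(X-X_k)=M_k'+M_k''$. By \eqref{eq:psi},
\[
\psi_k\big((M_k'+M_k'')^2\big)\le8\psi_k\big((M_k')^2\big)+8\psi_k\big((M_k'')^2\big).
\]
H\"older's inequality gives $(M_k')^4\le C\sum_{j\ge k}2^{(j-k)/2}(\eta_j')^4$. Therefore
\[
\sum_k\psi_k\big((M_k')^2\big)\le\sum_k2^k(M_k')^4
\le C\sum_j(\eta_j')^4\sum_{k\le j}2^{(j+k)/2}\le C\sum_j(\eta_j')^4/\lambda_j.
\]
For the other part, $|M_k''|$ is at most twice the largest absolute partial sum of the $\eta_j''$.
The last inequality in \eqref{eq:psi} and Doob's maximal inequality give
\[
\E\sum_k\psi_k\big((M_k'')^2\big)\le4\,\E\max_k(M_k'')^2\le64\sum_j\E(\eta_j'')^2.
\]
Together with \eqref{eq:split}, these bounds show that
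\[
\sum_k\E\,\psi_k\big((a_i\T(X-X_k))^2\big)\le C\sum_j\E\,\Phi_{\lambda_j}(\eta_j).
\]
Sum over $i$ and apply \eqref{eq:increments}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
The sum vanishes at $x=0$, and $\xi$ has the same law as $-\xi$.
So we may drop the absolute value at the cost of a factor 2.
Let $(X,X')$ be a maximizing pair, chosen as a function of $\xi$, and let
$V_i=f_i(a_i\T X)\,g_i(a_i\T X')$. We must show that $\E\langle\xi,V\rangle\le C$.
Since $|V_i|\le|a_i\T X|\,|a_i\T X'|$, \eqref{eq:Tnorms} gives $\|V\|_\infty\le1$ and
$\psi_0(V)\le2$.

Apply Lemma~\ref{lem:products} to $(AX)^2$, $(AX)(AX')$ and $(AX')^2$, obtaining $U_k^{(1)}$,
$U_k^{(2)}$ and $U_k^{(3)}$.
Apply Lemma~\ref{lem:martingale} to $X$ and $X'$, obtaining $X_k$ and $X_k'$.
Let $\mathcal P_k$ be the $\sigma$-algebra generated by these five vectors.
With absolute values taken coordinatewise, put
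\begin{align*}
E_k={}&\big|(AX)^2-U_k^{(1)}\big|+\big|(AX)(AX')-U_k^{(2)}\big|+\big|(AX')^2-U_k^{(3)}\big|\\
&+(AX-AX_k)^2+(AX'-AX_k')^2.
\end{align*}
By the two lemmas, subadditivity of entropy, and \eqref{eq:psi},
\begin{equation}\label{eq:total}
\sum_{k\ge0}\big(\lambda_kH(\mathcal P_k)+\E\,\psi_k(E_k)\big)\le C.
\end{equation}
If two outcomes $\omega,\tilde\omega$ lie in the same atom of $\mathcal P_k$, then
\eqref{eq:pointwise} gives
\[
|V_i(\omega)-V_i(\tilde\omega)|\le2E_{k,i}(\omega)+2E_{k,i}(\tilde\omega).
\]
For $k\ge1$ and each $i$, define $U_{k,i}$ on an atom to be $V_i(\tilde\omega)$, where
$\tilde\omega$ minimizes $E_{k,i}$ on that atom.
Then $U_k$ is $\mathcal P_k$-measurable and $|V_i-U_{k,i}|\le4E_{k,i}$.
Thus $H(U_k)\le H(\mathcal P_k)$ and $\psi_k(V-U_k)\le16\psi_k(E_k)$.
Set $U_0=0$. Lemma~\ref{lem:chain} and \eqref{eq:total} now give $\E\langle\xi,V\rangle\le C$.
\end{proof}

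\end{document}
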